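# The Query Exponent of AutoAI: An Additive Capacity for Systems with Black-box and Trainable Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The *AutoAI* problem asks us to jointly train the *machine learning* (ML) components of a system that also contains black boxes. We determine the exponent of the number of end-to-end runs this requires in the worst case over the black boxes. In our setting, each of $n$ ML components is called once per run and has a known finite set of behaviors. A run reveals only one noisy, bounded loss.

We assign to each component a *tuning capacity*, defined from that component alone. For components from a fixed finite list of types and any fixed accuracy $\varepsilon<1/64$, the logarithm of the minimax number of runs equals the sum of these capacities up to $o(n)$. For identical components, we also find the exponent at every exponentially small accuracy. A non-adaptive algorithm attains these exponents, and no adaptive algorithm improves on them. The tuning capacity is at least the component's Shannon capacity and can exceed it by an unbounded factor.

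For classifiers whose errors are independent given their labels, we bound the cost in terms of local losses. We also show that querying only accurate models can turn a polynomial cost into a superpolynomial one. All results count queries rather than computation.

## 1. Introduction

A diagnostic service may pass the predictions of several classifiers to a doctor, and a language pipeline may place trained filters around a proprietary model. The designer of such a system can study each ML component locally, but can learn how the black boxes respond only by running the whole system. Chen et al. (2024) named the resulting joint training problem AutoAI. Their work raises a basic question: *how many system runs are still needed once everything local is known?*

A *local approach* improves one component at a time. Even with local rewards aligned to the system objective, its general guarantee is a component-wise optimum (Wu et al., 2025). For a single model, black-box metrics can be optimized through surrogate losses (Jiang et al., 2020) or by probing with perturbed predictions (Hiranandani et al., 2021), under assumptions such as monotonicity or concavity.

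A *global approach* searches over joint configurations. A-BAD-BO (Chen et al., 2024) applies Bayesian optimization to the vector of local losses, and samples parameters that attain each proposed vector. Its analysis assumes a noiseless system, a kernel norm bound and particular distributions for the sampled losses. Its authors leave a regret analysis for noisy systems open. They also identify growth in $n$ as a limitation, and propose to address it by decomposing the system graph.

More is known when the learner sees what happens *inside* a run. Importance sampling then applies (Chatterjee & Diaconis, 2018; Papini et al., 2019), and several capacities of a policy class govern its cost (Jia et al., 2023; Eldowa et al., 2024; Li et al., 2026). Eldowa et al. also show that their gains can disappear when only the loss is observed. Loss-only feedback is a transductive linear bandit (Fiez et al., 2019), here of dimension exponential in $n$. General duality principles (Donoho, 1994; Foster et al., 2021) bound its difficulty through optimization problems over the whole system.

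We show that, at the level of exponents, this global problem splits exactly into one problem per component. Our contributions are as follows:

- We define the tuning capacity and prove that it is additive (Sec. 3).
- We bound the minimax number of noisy runs for every $n$, and prove that the bounds match in the exponent for fixed component types (Theorems 4.1 and 4.2). The lower bounds hold even on a chain whose black boxes see the system input and exchange only $O(\log n)$ bits.
- For conditionally independent classifiers, we bound the cost in terms of the total local loss and quantify the price of excluding inaccurate models from the search (Theorem 4.3).
- We evaluate the capacity in a basic case of A-BAD-BO's outer problem. It is $(1+o(1))I\log(1/I)$ as the Shannon capacity $I$ tends to zero (Sec. 6).

Several ingredients come from earlier work. Signed reweighting, with a cost exponential in the total error rate, is the idea behind probabilistic error cancellation (Temme et al., 2017; see Rubinstein, 2024, for classical uses). Robust averaging under an optimized design appears in Camilleri et al. (2021). Polyanskiy et al. (2017) combine duality with complex analysis for population recovery.

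Closest in technique, George et al. (2026) obtain an additive quantum information measure from complex interpolation, and an exact exponent by comparing it with real interpolation. Our proof of Theorem 4.2(b) uses the same comparison. What we add is the pair of norms that captures AutoAI, their tensorization over all correlated designs, and a converse at fixed accuracy.

## 2. Preliminaries

### 2.1. Complex interpolation

Logarithms are natural. Let $X$ be a finite-dimensional complex vector space with norms $\|\cdot\|_{[0]}\le\|\cdot\|_{[1]}$. A function $F$ from the strip $0\le\Re z\le1$ to $X$ is *admissible* if it is bounded, continuous, and analytic in the interior. Its *size* is $\max_{j\in\{0,1\}}\sup_y\|F(j+\mathrm iy)\|_{[j]}$. For $0<t<1$, the norm $\|u\|_{[t]}$ is the infimum of the sizes of admissible $F$ with $F(t)=u$.

We use three standard facts (Calderón, 1964; Bergh & Löfström, 1976, Lemma 4.3.2 and Sec. 4.5).

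**(F1)** $\|u\|_{[t]}=\sup_H|\langle H(t),u\rangle|$, where $H$ ranges over admissible $X^*$-valued functions of size at most $1$ in the dual norms.

**(F2)** For $u\ne0$, the map $t\mapsto\log\|u\|_{[t]}$ is convex and nondecreasing on $[0,1]$. Convexity follows from (F1) and the three-lines theorem. The maximum principle places the minimum at $0$.

**(F3)** For $0<t<1$, there are measures $\omega_0,\omega_1$ on $\mathbb R$, of masses $1-t$ and $t$, such that $h(t)=\sum_j\int h(j+\mathrm iy)\,\omega_j(dy)$ for every bounded continuous $h$ that is harmonic inside the strip. For admissible $F$,
$$\log\|F(t)\|_{[t]}\le\sum_{j}\int\log\|F(j+\mathrm iy)\|_{[j]}\,\omega_j(dy).$$

### 2.2. AutoAI problem setting

ML component $i$ has a finite state set $S_i$ and a finite output set $A_i$. A choice of its parameters determines a *behavior*, which is a column-stochastic matrix $W(a\mid s)$. There are two main ways to choose the state.

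- **The state is the component's entire input.** This needs no distributional assumption.
- **The state is the true label.** Then $W$ is the confusion matrix on the local distribution. This assumes that, given the label, the raw input is a fresh draw from the local class-conditional law and affects the system only through the prediction.

A *system* calls the components in order. It draws $s_i$ from an arbitrary kernel $P_i(\cdot\mid s_{<i},a_{<i})$ and receives $a_i\sim W_i(\cdot\mid s_i)$. It then produces a random loss $Y\in[0,1]$ with an arbitrary conditional law of mean $\bar y(s,a)$. These kernels absorb the data distribution, the acyclic graph and all black boxes. The system loss is
$$L(W_1\otimes\cdots\otimes W_n)=\sum_{s,a}\bar y(s,a)\prod_{i}P_i(s_i\mid s_{<i},a_{<i})\,W_i(a_i\mid s_i).\tag{1}$$

Extend $L$ linearly to complex tensors, and put $\|u\|=\max_s\sum_a|u(a\mid s)|$ for a matrix $u$. Summing (1) from the last stage backward gives
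$$|L(u_1\otimes\cdots\otimes u_n)|\le\prod_i\|u_i\|.\tag{2}$$

The learner knows nonempty finite sets of behaviors $\mathcal W_i\subseteq\mathcal Q_i$. The *candidates* $\mathcal W_i$ may be deployed, and the *probes* $\mathcal Q_i$ may be tested. We call this pair the component's *type*. Let $\mathcal W$ and $\mathcal Q$ be the sets of tensor products of candidates and of probes.

A *query* chooses $Q\in\mathcal Q$, possibly adaptively, and observes only the loss $Y$ of a fresh run. An evaluation on many test cases counts as one query per case.

For $0<\varepsilon<1$, the **query complexity** $N^*(\varepsilon)$ is the least $N\ge1$ for which some $N$-query algorithm, on every system, returns $\widehat W\in\mathcal W$ satisfying
$$\Pr\Big(L(\widehat W)\le\min_{W\in\mathcal W}L(W)+\varepsilon\Big)\ge3/4.$$

## 3. Introducing the Tuning Capacity

### 3.1. Problem reparameterization

Suppose a candidate is close to a weighted average of probes. By (1), its loss can be estimated by querying those probes. We measure the resulting bias and variance with two norms.

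Fix a component. Let $V_i$ be the complex span of $\mathcal Q_i$, and let $X_i$ be the space of families $u=(u_W)_{W\in\mathcal W_i}$ with $u_W\in V_i$. Define
$$\|u\|_{[0]}=\max_W\|u_W\|,$$
$$\|u\|_{[1]}=\min\Big\{\max_W\|g_W\|_{L^2(\mu)}:\ u_W=\mathbb E_{Q\sim\mu}[g_W(Q)\,Q]\ \text{ for all }W\Big\}.$$
The minimum is over complex weights $g_W$ and a distribution $\mu$ on the probes, called the *design*. One design must serve all candidates. App. A.1 checks that these are norms with $\|u\|_{[0]}\le\|u\|_{[1]}$.

Let $x_i=(W)_{W\in\mathcal W_i}$ be the family of the candidates themselves, so that $\|x_i\|_{[0]}=1$. For $0<t\le1$, put
$$C_i(t)=\frac2t\log\|x_i\|_{[t]},\qquad C_i(0)=\lim_{t\downarrow0}C_i(t),\qquad C=\sum_iC_i.\tag{3}$$
By (F2), $C_i$ is nonnegative and nondecreasing, so the limit exists. We call $C_i(0)$ the **tuning capacity** of component $i$.

The same definitions apply to the whole system. Give $V=\bigotimes_iV_i$ the norm
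$$\|u\|=\max\{|(c_1\otimes\cdots\otimes c_n)(u)|:\ c_i\in V_i^*,\ \|c_i\|_*\le1\}.$$
Define the two norms on families from $V$, $\mathcal Q$ and $\mathcal W$, and let $x=(W)_{W\in\mathcal W}=\bigotimes_ix_i$. A joint design may correlate the components arbitrarily. Nevertheless, the joint quantity factors.

**Theorem 3.1.** *For every $t\in[0,1]$, we have $\|x\|_{[t]}=\prod_i\|x_i\|_{[t]}=e^{tC(t)/2}$.*

App. A.1 proves this by tensoring analytic functions on both the primal and the dual side.

### 3.2. Algorithm description

Let $\mathcal N_i$ be a maximal $\varepsilon/(4n)$-separated subset of $\mathcal W_i$, and let $\mathcal N$ be the set of their products. A volume comparison gives $\log|\mathcal N|\le D$, where
$$D=\sum_i\min\big\{\log|\mathcal W_i|,\ |S_i||A_i|\log(1+8n/\varepsilon)\big\}.$$
When the states are labels, this bound does not grow with the number of trainable parameters.

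**Algorithm 1: Probe and reweight**

1. **Input:** $\varepsilon$ and $t\in(0,1]$. Set $T=(4/\varepsilon)^{1/t}e^{C(t)/2}$.
2. Without querying the system, choose a design $\mu$ and weights $g_W$ as in Lemma A.1.
3. Query $\lceil8(D+\log4)\rceil$ batches of $\lceil16T^2\rceil$ probes, all drawn independently from $\mu$.
4. For each $W\in\mathcal N$, average $Y\,\Re g_W(Q)$ within each batch. Let $\widehat L(W)$ be the median of these averages.
5. **Return** a minimizer of $\widehat L$ over $\mathcal N$.

### 3.3. Practical considerations

All queries can run in parallel. Steps 2, 4 and 5 use no system runs, but we do not claim that they take polynomial time. Sec. 5 gives an explicit design for classifiers that probes with only one trained model per component.

## 4. Theoretical Analysis of the Query Complexity

Our general lower bounds need only very simple systems. In a *counter system*, the system input determines all states. Black box $i$ sees that input and $a_i$, and emits a random residue modulo $K=\lceil\pi\sqrt n\rceil$. The law of the loss depends only on the sum of the residues. This sum can be accumulated along a chain, or any rooted tree, with messages of $\lceil\log_2K\rceil$ bits.

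**Theorem 4.1.** *The following hold for any $n$ components.*

*(a) For every $t\in(0,1]$, Algorithm 1 gives*
$$N^*(\varepsilon)\le221\,(D+1)\,(4/\varepsilon)^{2/t}\,e^{C(t)}.$$

*(b) If $t\in(0,1/2]$, $tC(t)\ge5$ and $\varepsilon\le\frac1{64}e^{-t(C(2t)-C(t))}$, then*
$$N^*(\varepsilon)\ge\frac{16^{-1/t}}{43\,\varepsilon^2}\,e^{C(t)}.$$
*This remains true when the system is known to be a counter system.*

The proofs are in Apps. A.2 and A.3. The common factor $e^{C(t)}$ leads to our main result.

**Theorem 4.2.** *(a) Suppose the components come from a fixed finite list of types. For every fixed $0<\varepsilon<1/64$, as $n\to\infty$,*
$$\log N^*(\varepsilon)=\sum_{i=1}^nC_i(0)+o(n).$$

*(b) Suppose all components have the same type, with at least two candidates. For every $r>0$,*
$$\lim_{n\to\infty}\frac1n\log N^*(e^{-rn})=\inf_{0<t\le1}\Big(C_1(t)+\frac{2r}t\Big).$$

*Both statements also hold when only counter systems are allowed.*

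The proof is in App. A.4. To first order in the exponent, component $i$ therefore multiplies the cost by $e^{C_i(0)}$, whichever components accompany it. Adaptivity cannot lower this exponent. Neither can knowledge of a tree-shaped graph with narrow edges, when the black boxes see the system input. A decomposition of the kind proposed by Chen et al. (2024) thus needs further assumptions on the black boxes.

Local losses enter by making the capacities small. Consider $m$-class classifiers whose states are their labels, and take the worst class error $l(W)=\max_s(1-W(s\mid s))$ as the local loss. For a map $R:[m]\to[m]$, let $RW$ be the behavior obtained by applying $R$ to the predictions of $W$.

**Theorem 4.3.** *Suppose every candidate of component $i$ has local loss at most $b_i\le1/4$, and let $\Lambda=\sum_ib_i$.*

*(a) Let $0<\tau\le1$. Suppose each component has a candidate $W_i^0$ such that $(1-\tau)W_i^0+\tau RW_i^0$ is a probe for every $R$. Then $C(t)\le8m\Lambda\tau^{-t}/t$, and*
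$$N^*(\varepsilon)\le221(D+1)(e/\tau)^{8em\Lambda+2\log(4/\varepsilon)}.$$
*If $\tau=1$, then also $N^*(\varepsilon)\le3536(D+1)\,e^{8m\Lambda}/\varepsilon^2$.*

*(b) Suppose each component has a class on which one candidate never errs and another errs with probability $b_i$. If all probes have local loss at most $B\le1$ and $\Lambda\ge36$, then*
$$N^*(1/16)\ge\tfrac34\max\{2,1/B\}^{\Lambda/4}.$$

The proof is in App. A.5. For example, fix $m$ and take candidates as in (b) with $b_i=(\log n)/n$. Polynomially many queries suffice at accuracy $1/16$ if outputs may be relabeled during testing. If only candidates may be tested, $n^{\Omega(\log n)}$ queries are necessary. Chen et al. (2024, Sec. 3.6) suggest pruning configurations with poor local loss. Pruning the candidates cannot increase $C$, but aggressive pruning of the probes can be very costly.

## 5. Extension to Approximately Known Components

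Confusion matrices are usually estimated, and labels may not explain all dependence between errors. The case $\tau=1$ of Theorem 4.3(a) tolerates both problems.

Let $p_i=4mb_i/(1+4mb_i)$. In each query, run $W_i^0$, and with probability $p_i$ relabel its output by a uniformly random map $R$. Do this independently for each component. Give component $i$ the weight $1/(1-p_i)$ if it is left alone. Otherwise give it the weight $w_{W_i}(R)/p_i$, where $w$ is defined in App. A.5. The product of these weights gives an unbiased estimate and has second moment at most $\prod_i(1+4mb_i)^2$. Algorithm 1 can therefore use this design with $T=4e^{4m\Lambda}/\varepsilon$.

**Corollary 5.1.** *Suppose the true state of component $i$ refines its label. Suppose also that every column of each candidate's true behavior is within $\eta_i$, in $\ell_1$, of the nominal column for that label. Then this algorithm, run with the nominal matrices, is $(\varepsilon+9\sum_i\eta_i)$-optimal with probability at least $3/4$.*

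The modeling error is thus not multiplied by the exponential factor in the query count. The proof is in App. A.5.

## 6. Examples and Discussion

### 6.1. Comparison with Shannon capacity

For each state $s$, regard $W\mapsto W(\cdot\mid s)$ as a communication channel with input alphabet $\mathcal W_i$. Let $I$ be the largest Shannon capacity among these channels.

**Proposition 6.1.** *Every component satisfies $C_i(0)\ge I$. Equality holds if there is one state and every deterministic output is a probe.*

The proof is in App. A.6. In the equality case the learner can dictate the outputs, so ordinary importance sampling is available. In general it is not, and the answer changes.

### 6.2. The outer problem of A-BAD-BO

Let $W_\ell$ be the binary classifier with error rate $\ell$ on both classes. Its local loss determines its behavior, so only the outer problem of Chen et al. (2024) remains.

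**Proposition 6.2.** *Fix $q\in(0,1)$. Let $\mathcal W_i=\mathcal Q_i$ be a finite subset of $\{W_\ell:|\ell-q|\le\Delta\}$ that contains both endpoints. As $\Delta\to0$,*
$$I=(1+o(1))\frac{\Delta^2}{2q(1-q)},\qquad C_i(0)=(1+o(1))\,I\log(1/I).$$

The proof is in App. A.7. By Theorem 4.2, this is the exact per-component exponent, to leading order in $\Delta$, of searching over a small box of local losses.

### 6.3. The inner problem of A-BAD-BO

Sampling from a level set can cost far more than $N^*$. Give each of $n\ge4$ binary components two candidates, with class errors $(1/n,0)$ and $(0,1/n)$. Their local losses agree. Suppose the sampler picks between them uniformly and independently.

Let the system always present the first class, and charge $1$ if any component errs. The optimal loss is $0$. By Hoeffding's inequality, a sample contains at least $n/4$ candidates of the first kind, except with probability $e^{-n/8}$. Its loss is then at least $1-e^{-1/4}>1/5$.

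A method that returns one of these samples therefore needs $\Omega(e^{n/8})$ of them for accuracy $1/5$. With relabeled probes, Theorem 4.3(a) needs $O(n)$ queries.

## 7. Conclusion

For known components and noisy end-to-end feedback, the worst-case query exponent of AutoAI is a sum of local capacities. For conditionally independent classifiers with relabeled probes, a total local loss of $O(\log n)$ makes the query cost polynomial in $n$ at a fixed number of classes, whatever the parameter count.

Our lower bounds do not cover exact, noise-free values of $L$. We also leave open efficient offline optimization, and parameters shared between repeated calls.

## A. Proofs

### A.1. Proof of Theorem 3.1

**The norms.** The minimum defining $\|u\|_{[1]}$ is attained, by compactness in the variables $\mu$ and $\sqrt\mu\,g_W$. Probes have norm $1$, so $\|u\|_{[0]}\le\|u\|_{[1]}$. Homogeneity is clear.

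For the triangle inequality, take representations $(\mu,g)$ and $(\mu',g')$ with costs $a,a'>0$. With probability $p=a/(a+a')$, sample from $\mu$ and use $g/p$. Otherwise sample from $\mu'$ and use $g'/(1-p)$. This represents the sum with second moment at most $(a+a')^2$. Replacing each weight by its conditional mean given the probe cannot increase that moment.

For a family $c=(c_W)$ of functionals, the dual norms are
$$\|c\|_{[0]}^*=\sum_W\|c_W\|_*,\qquad\|c\|_{[1]}^*=\max_\mu\sum_W\|c_W\|_{L^2(\mu)}.$$
The second formula follows from Cauchy–Schwarz, with $c_W$ viewed as a function on the probes.

**Tensor products.** We claim that, for $j=0,1$,
$$\Big\|\bigotimes_iu_i\Big\|_{[j]}\le\prod_i\|u_i\|_{[j]},\qquad\Big\|\bigotimes_ic_i\Big\|_{[j]}^*\le\prod_i\|c_i\|_{[j]}^*.\tag{4}$$
The dual unit ball of $V$ is the convex hull of the products of functionals of norm at most $1$. This gives both claims for $j=0$. Independent designs with product weights give the first claim for $j=1$.

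For the remaining claim, it suffices to treat two factors $c,c'$. Let $\mu$ be any joint law of $(Q,Q')$. For each $W$ with $\|c_W\|_{L^2(\mu)}>0$, tilt $\mu$ by $|c_W(Q)|^2$, and let $\mu_W$ be the resulting law of $Q'$. Then
$$\sum_{W,W'}\|c_W\otimes c'_{W'}\|_{L^2(\mu)}=\sum_W\|c_W\|_{L^2(\mu)}\sum_{W'}\|c'_{W'}\|_{L^2(\mu_W)}\le\|c\|^*_{[1]}\|c'\|^*_{[1]}.$$
This proves (4). The same arguments apply when each factor is a block of components.

Tensoring admissible functions with $F_i(t)=x_i$ now gives $\|x\|_{[t]}\le\prod_i\|x_i\|_{[t]}$. Tensoring the dual functions in (F1) gives the reverse inequality. For $t\in\{0,1\}$, use norming functionals instead. ∎

### A.2. Proof of Theorem 4.1(a)

**Lemma A.1.** *There are a design $\mu$ and weights with $\|g_W\|_{L^2(\mu)}\le T\varepsilon/4$ such that, for every system and every $W\in\mathcal W$,*
$$\big|L(W)-\mathbb E_\mu[g_W(Q)L(Q)]\big|\le\varepsilon/4.$$

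*Proof.* Put $\rho=e^{tC(t)/2}$, so that $T^{-t}\rho=\varepsilon/4$. For $t=1$, take an optimal representation of $x$.

For $t<1$, choose admissible $F_i$ with $F_i(t)=x_i$ whose sizes have product at most $\rho/\max\{t,1-t\}$. Let $F=\bigotimes_iF_i$. Applying (F3) to $T^{z-t}F(z)$ gives $x=u+v$, where
$$u=\int T^{-t+\mathrm iy}F(\mathrm iy)\,\omega_0(dy),\qquad v=\int T^{1-t+\mathrm iy}F(1+\mathrm iy)\,\omega_1(dy).$$
Each $F(\mathrm iy)_W$ is a product tensor, so (2) gives $|L(u_W)|\le T^{-t}\rho=\varepsilon/4$. By (4), $\|v\|_{[1]}\le T^{1-t}\rho=T\varepsilon/4$. Take an optimal representation of $v$. ∎

The variable $Y\Re g_W(Q)$ has second moment at most $T^2\varepsilon^2/16$, and its mean is within $\varepsilon/4$ of $L(W)$. By Chebyshev's inequality, a batch average misses that mean by more than $\varepsilon/8$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-D}/4$.

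With probability at least $3/4$, we therefore have $|\widehat L-L|\le3\varepsilon/8$ throughout $\mathcal N$. Telescoping with (2) gives $\min_{\mathcal N}L\le\min_{\mathcal W}L+\varepsilon/4$, so the output is $\varepsilon$-optimal. The number of queries is at most $(8D+13)\cdot17T^2\le221(D+1)T^2$. ∎

### A.3. Proof of Theorem 4.1(b)

The first lemma is a testing argument that covers adaptive algorithms.

**Lemma A.2.** *Let $0<\kappa\le1$ and $M\ge6$. Suppose that for every design $\mu$ on $\mathcal Q$, there is a system with $Y\in\{0,1\}$ and $L=\frac12-\frac14f$ on $\mathcal Q$, where*
$$|f|\le1,\qquad\max_{\mathcal W}f\ge\kappa,\qquad\|f\|_{L^2(\mu)}\le\kappa/M.$$
*Then $N^*(\kappa/8)\ge3M^2/(2\kappa^2)$, even if only these systems are allowed.*

*Proof.* Take a successful $N$-query algorithm. Let $P_0$ be the law of its transcript and output when all answers are fair coins. Let $\mu$ be the equal mixture of the output's law and the average law of the queries, both under $P_0$. Take the system supplied for $\mu$, with corresponding law $P_f$. The chain rule gives
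$$\mathrm{KL}(P_0\|P_f)=\sum_{k=1}^N\mathbb E_0\Big[-\tfrac12\log\big(1-f(Q_k)^2/4\big)\Big]\le\frac16\sum_k\mathbb E_0f(Q_k)^2\le\frac{N\kappa^2}{3M^2}.$$
Success implies $f(\widehat W)\ge\kappa/2$. This event has probability at least $3/4$ under $P_f$. Under $P_0$, Markov's inequality bounds its probability by $8/M^2<1/4$. Pinsker's inequality therefore forces $\mathrm{KL}(P_0\|P_f)\ge1/2$. ∎

Say that $x$ has a *$(\kappa,M)$-split* if $x=u+v$ with $\|u\|_{[0]}\le\kappa$ and $\|v\|_{[1]}\le M$.

**Lemma A.3.** *If $x$ has no $(\kappa,M)$-split, then counter systems satisfy the condition on systems in Lemma A.2.*

*Proof.* Fix $\mu$. Some candidate $W$ lies outside the compact convex set
$$\big\{u+\mathbb E_\mu[g(Q)Q]:\ \|u\|\le\kappa,\ \|g\|_{L^2(\mu)}\le M\big\},$$
since otherwise a split would exist. Separation gives $c\in V^*$ with $\Re c(W)>\kappa\|c\|_*+M\|c\|_{L^2(\mu)}$. Rescale so that $\Re c(W)=\kappa$. Then $\|c\|_*\le1$, and $f=\Re c$ has the three required properties.

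It remains to realize $f$. Write $c$ as a finite convex combination of products $\bigotimes_ic_{h,i}$ with $\|c_{h,i}\|_*\le1$. By Hahn–Banach, each factor has the form
$$c_{h,i}(u)=\sum_sp_{h,i}(s)\sum_a\phi_{h,i}(s,a)\,u(a\mid s),$$
where $p_{h,i}$ is a probability distribution and $|\phi_{h,i}|\le1$.

The system input consists of $h$, drawn with the convex weights, and of independent states $s_i\sim p_{h,i}$. Black box $i$ independently emits a $K$th root of unity $\zeta_i$ with mean $\cos(\pi/K)\,\phi_{h,i}(s_i,a_i)$. This is possible because the convex hull of those roots contains the disc of radius $\cos(\pi/K)$.

Put $\chi=\cos(\pi/K)^n\ge1-n\pi^2/(2K^2)\ge1/2$. Draw $Y$ as a Bernoulli variable with mean $\frac12-\frac1{4\chi}\Re\prod_i\zeta_i\in[0,1]$. This is a counter system with $L=\frac12-\frac14f$. ∎

We now rule out a split by a Paley–Zygmund argument on the interpolation scale. Put
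$$\rho=\|x\|_{[t]},\qquad\rho_2=\|x\|_{[2t]},\qquad\kappa=8\varepsilon,\qquad M=(\rho/4)^{1/t}.$$
By (F2), $\rho_2\ge\rho^2$. Theorem 3.1 and the hypotheses give $\kappa\le\rho^2/(8\rho_2)\le1/8$. They also give $\rho\ge e^{5/2}$, and hence $M\ge6$.

Suppose $x=u+v$ were a $(\kappa,M)$-split. Then $\|v\|_{[0]}\le9/8$, so (F2) gives
$$\|v\|_{[t]}\le\tfrac98M^t=\tfrac9{32}\rho,\qquad\|v\|_{[2t]}\le\tfrac98M^{2t}\le\rho_2.$$
Consequently $\|u\|_{[2t]}\le2\rho_2$. Using (F2) again,
$$\|u\|_{[t]}\le\big(\|u\|_{[0]}\|u\|_{[2t]}\big)^{1/2}\le(2\kappa\rho_2)^{1/2}\le\rho/2.$$
Thus $\rho\le\rho/2+9\rho/32$, a contradiction.

Lemmas A.2 and A.3 now give $N^*(\varepsilon)\ge3M^2/(128\varepsilon^2)$, where $M^2=16^{-1/t}e^{C(t)}$. ∎

### A.4. Proof of Theorem 4.2

In both parts $D=O(n)$. Theorem 4.1(a), applied with each fixed $t$, gives the upper bounds.

**Lower bound in (a).** Fix $\lambda>0$ and set $t=\lambda/n$. There are finitely many types, so
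$$t(C(2t)-C(t))\le\lambda\max_i\big(C_i(2t)-C_i(t)\big)\to0.$$
The accuracy condition of Theorem 4.1(b) therefore holds for large $n$.

If $tC(t)\ge5$, that theorem gives $\log N^*\ge C(0)-(n/\lambda)\log16$. Otherwise $C(0)<5n/\lambda$. In either case $\log N^*\ge C(0)-5n/\lambda$, and $\lambda$ is arbitrary.

**Lower bound in (b).** Write $E(r)$ for the claimed limit, $\psi(t)=\log\|x_1\|_{[t]}$, and $x^{(k)}=x_1^{\otimes k}$. Call $(r,\xi)\in\mathbb R^2$ *attainable* if, for some $k$, a functional $c$ satisfies
$$\langle c,x^{(k)}\rangle=1,\qquad\|c\|^*_{[0]}\le e^{kr},\qquad\|c\|^*_{[1]}\le e^{-k\xi}.$$
By (4), the closure $\mathcal H$ of the attainable set is convex. It is also stable under increasing $r$ and decreasing $\xi$. Define
$$\sigma(t)=\sup_{(r,\xi)\in\mathcal H}\big(t\xi-(1-t)r\big).$$

We claim that $\sigma\ge\psi$ on $[0,1]$. We may assume $\sigma(t)<\infty$. Put $G=e^{k\sigma(t)}$. By definition, every $c$ satisfies
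$$|\langle c,x^{(k)}\rangle|\le G\,(\|c\|^*_{[0]})^{1-t}(\|c\|^*_{[1]})^t.$$
This proves the claim at $t=0$ and $t=1$.

For $0<t<1$ and each integer $j\ge0$, the right side is at most $Ge^{-jt}\|c\|^*_{[0]}+Ge^{j(1-t)}\|c\|^*_{[1]}$. By separation, $x^{(k)}=u_j+v_j$ with $\|u_j\|_{[0]}\le Ge^{-jt}$ and $\|v_j\|_{[1]}\le Ge^{j(1-t)}$. Choose $J=O(k)$ with $Ge^{J(1-t)}\ge e^{k\psi(1)}$, and write
$$x^{(k)}=v_0+\sum_{j=1}^J(v_j-v_{j-1})+u_J.$$
Here $v_j-v_{j-1}=u_{j-1}-u_j$ and $\|u_J\|_{[1]}\le2Ge^{J(1-t)}$. By (F2), each term therefore has $[t]$-norm at most $2e^{1/4}G<3G$. Theorem 3.1 gives $e^{k\psi(t)}\le3(J+2)e^{k\sigma(t)}$. Letting $k\to\infty$ proves the claim.

For $r>0$, let $\xi(r)=E(r)/2-r$. Then $t\xi(r)-(1-t)r\le\psi(t)\le\sigma(t)$ for all $t\in[0,1]$. Any point outside $\mathcal H$ is strictly separated from it by one of these linear forms, so $(r,\xi(r))\in\mathcal H$. Also $\xi(r)\ge C_1(0)/2>0$, by Proposition 6.1 and the existence of two distinct candidates.

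The function $E$ is concave, hence continuous on $(0,\infty)$. Given $0<\xi'<\xi(r)$, there is thus an attainable pair $(r',\xi')$ with $r'<r$. Tensor copies of its functional, and use a fixed functional on the boundedly many remaining components. This gives $c$ with
$$\langle c,x^{(n)}\rangle=1,\qquad\|c\|^*_{[0]}=O(e^{nr'}),\qquad\|c\|^*_{[1]}=O(e^{-n\xi'}).$$
Take $\kappa=8e^{-rn}$ and $M=1/(2\|c\|^*_{[1]})$. For large $n$, we have $M\ge6$, and pairing with $c$ rules out a $(\kappa,M)$-split. Lemmas A.2 and A.3 give $N^*(e^{-rn})=\Omega(e^{2n(\xi'+r)})$. Let $\xi'\uparrow\xi(r)$. ∎

### A.5. Proofs of Theorem 4.3 and Corollary 5.1

**Part (a).** Drop the component index. The matrix norm is the $\ell_1$ operator norm, and $\|\mathrm{Id}-W^0\|\le2b\le1/2$. Hence $\|(W^0)^{-1}\|\le2$.

Corresponding columns of a candidate $W$ and of $W^0$ share mass at least $1-b$, so $\|W-W^0\|\le2b$. The matrix $\Gamma=(W-W^0)(W^0)^{-1}$ thus has norm at most $4b$, and its columns sum to zero.

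For a uniformly random map $R$, put
$$w_W(R)=m\sum_a\Gamma(R(a),a).$$
The summands are independent and centered. Therefore
$$\mathbb Ew_W=0,\qquad\mathbb E[w_W(R)R]=\Gamma,\qquad\mathbb Ew_W^2=m\sum_{a,a'}\Gamma(a',a)^2\le(4mb)^2.$$
It follows that
$$W-W^0=\mathbb E\Big[\frac{w_W(R)}\tau\big((1-\tau)W^0+\tau RW^0\big)\Big].$$

Let $x^0$ be the constant family $W^0$, all of whose norms equal $1$. We have shown that $\|x_i-x^0\|_{[0]}\le2b$ and $\|x_i-x^0\|_{[1]}\le4mb/\tau$. The triangle inequality and (F2) give $\|x_i\|_{[t]}\le1+4mb\tau^{-t}$, which yields the bound on $C(t)$.

Apply Theorem 4.1(a) with $t=1/\log(e/\tau)$, for which $\tau^{-t}\le e$. When $\tau=1$, we have $t=1$ and $\tau^{-t}=1$.

**Part (b).** Let the system always present the specified classes, and let $Z$ be the set of components that err. Put $k=\lceil\Lambda/4\rceil\ge9$ and $\beta=\min\{B,1/2\}$. For $U\subseteq[n]$, define
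$$c_U(Z)=\mathbf 1\{|Z|\ge k\}\cdot\begin{cases}\mathbf 1\{Z\subseteq U\},&B\ge1/2,\\(-1)^{|Z\setminus U|},&B<1/2.\end{cases}$$
Let $Y$ be Bernoulli with mean $\frac12-\frac14c_U(Z)$, and let $f_U(Q)=\mathbb E_Qc_U(Z)$.

For uniformly random $U$, every probe satisfies $\mathbb E_Uf_U(Q)^2\le\beta^k$. In the first case, this follows from $f_U^2\le f_U$ and $\Pr_U(Z\subseteq U)=2^{-|Z|}$. In the second, orthogonality of the signs gives $\mathbb E_Uf_U(Q)^2=\sum_{|z|\ge k}\Pr_Q(Z=z)^2\le B^k$.

Let $W_U$ use the erring candidates on $U$ and the error-free ones elsewhere. Then $f_U(W_U)=\Pr(|Z|\ge k)$. After averaging over $U$, the variable $|Z|$ is a sum of independent Bernoulli variables with total mean $\Lambda/2$. Chebyshev's inequality gives $\Pr(|Z|<k)\le8/\Lambda\le1/4$. Hence $f_U(W_U)\ge1/2$ for at least half of the sets $U$.

For any design $\mu$, one of these sets has $\|f_U\|^2_{L^2(\mu)}\le2\beta^k$. Apply Lemma A.2 with $\kappa=1/2$ and $M^2=\beta^{-k}/8\ge64$. ∎

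**Corollary 5.1.** Put $\eta=\sum_i\eta_i$. We may assume $\eta\le1/2$. Regard the nominal matrices as behaviors on the refined states.

If $\widetilde W^0$ is the true reference behavior, the weighted mean of a component's probes is $(\mathrm{Id}+\Gamma)\widetilde W^0$. Since $\|\mathrm{Id}+\Gamma\|\le2$, this is within $2\eta_i$ of $(\mathrm{Id}+\Gamma)W^0=W$. By (2), each estimate of a nominal loss has bias at most $e^{2\eta}-1$. True and nominal losses differ by at most $\eta$.

The second-moment bound is unchanged. The argument of App. A.2 thus gives error at most $\varepsilon+2(e^{2\eta}-1)+2\eta\le\varepsilon+9\eta$. ∎

### A.6. Proof of Proposition 6.1

Choose a state $s$ and a prior $\pi$ that attain $I$. Let $\bar W=\sum_W\pi_WW(\cdot\mid s)$ and $r_W(a)=W(a\mid s)/\bar W(a)$. Define
$$H_W(z)(u)=\pi_W\sum_ar_W(a)^{z/2}u(a\mid s),$$
omitting terms with $\pi_WW(a\mid s)=0$.

On $\Re z=0$, the dual norm is at most $\sum_W\pi_W=1$. On $\Re z=1$, Jensen's inequality gives, for every design,
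$$\Big(\sum_W\|H_W(z)\|_{L^2(\mu)}\Big)^2\le\mathbb E_\mu\sum_aQ(a\mid s)\sum_W\pi_Wr_W(a)\le1.$$
By (F1) and Jensen's inequality, $\|x_i\|_{[t]}\ge\sum_{W,a}\pi_WW(a\mid s)\,r_W(a)^{t/2}\ge e^{tI/2}$.

For the equality case, the redundancy–capacity theorem supplies a distribution $\mu$ on outputs with $\max_W\mathrm{KL}(W\|\mu)=I$ (Cover & Thomas, 2006, Sec. 13.1). Put $p=2/(2-t)$, $r_W=W/\mu$ and $G=\max_W\mathbb E_\mu r_W^p$. Consider
$$F_W(z)=G^{1/p}\,\mu\,(r_W^p/G)^{1-z/2}.$$
It satisfies $F(t)=x_i$. It has size at most $G^{1/p}$, where we use $\mu$ as the design on $\Re z=1$. Hence $C_i(t)\le(\log G)/(p-1)$, which tends to $I$ as $t\downarrow0$. ∎

### A.7. Proof of Proposition 6.2

Put $\iota=\Delta^2/(2q(1-q))$ and $\gamma=\frac12\log(1/\iota)$. The capacity $I$ lies between the average and the maximum of the two divergences $\mathrm{KL}(\mathrm{Ber}(q\pm\Delta)\|\mathrm{Ber}(q))$. Thus $I=(1+o(1))\iota$. It remains to show that $C_i(0)=(2+o(1))\gamma\iota$.

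**Upper bound.** Take
$$F_\ell(z)=W_q+(\ell-q)e^{-\gamma(z-t)}(W_1-W_0),$$
where $W_0$ and $W_1$ have error rates $0$ and $1$.

On $\Re z=1$, use the uniform design on the two endpoints, with weights $1\pm\frac{\ell-q}\Delta e^{-\gamma(z-t)}$. This gives $\|F(z)\|_{[1]}^2\le1+\iota^{1-t}$.

On $\Re z=0$, use the inequality $|p+w|\le p+\Re w+(\Im w)^2/(2(p-|w|))$, valid for $|w|<p$. Put $\Delta_t=\Delta e^{\gamma t}$. For small $t$,
$$\|F(\mathrm iy)\|_{[0]}\le1+G_t\sin^2(\gamma y),\qquad G_t=\frac{\Delta_t^2}2\Big(\frac1{q-\Delta_t}+\frac1{1-q-\Delta_t}\Big).$$

The harmonic function $\frac12\Re(1-e^{-2\gamma z})$ equals $\sin^2(\gamma y)$ on the left boundary and is nonnegative on the right. Hence $\int\sin^2(\gamma y)\,\omega_0(dy)\le\gamma t$. By (F3),
$$\log\|x_i\|_{[t]}\le G_t\gamma t+t\iota^{1-t}/2.$$
Therefore $C_i(0)\le2G_0\gamma+\iota=(2+o(1))\gamma\iota$.

**Lower bound.** For $|\eta|\le1/4$, let $k(\eta)=\eta^2/(4-8|\eta|)\le|\eta|$, and put
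$$\phi_\eta(z)=1-k(\eta)(1-e^{-2\gamma z})+\eta\sinh(\gamma z).$$
Writing $k=k(\eta)$ and expanding gives
$$|\phi_\eta(\mathrm iy)|^2\le1-\big[4k(1-k-|\eta|)-\eta^2\big]\sin^2(\gamma y)\le1.$$

Fix a class $s$. Set $\eta(a)=\Delta/q$ for the wrong output, and $\eta(a)=-\Delta/(1-q)$ for the correct one. Under error rate $\ell$, the mean of $\eta$ is $2\iota(\ell-q)/\Delta$. Under error rate $q$, the mean of $k(\eta)$ is $\bar k=(1+o(1))\iota/2$.

Assign to the candidates $W_{q\pm\Delta}$ the functionals
$$H_\pm(z)(u)=\tfrac12\sum_a\phi_{\pm\eta(a)}(z)\,u(a\mid s),$$
and assign zero to all other candidates. On $\Re z=0$, the dual norm of $H$ is at most $1$.

On $\Re z=1$, each probe gives $2H_\pm(z)(Q)=\alpha\pm\alpha'$ with $|\alpha|\le1$ and $|\alpha'|\le2\iota e^\gamma=2\sqrt\iota$. By Cauchy–Schwarz and the parallelogram law, the dual norm there is at most $\sqrt{1+4\iota}$.

Applying (F1) to $(1+4\iota)^{-z/2}H(z)$ gives
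$$\|x_i\|_{[t]}\ge(1+4\iota)^{-t/2}\big(1-\bar k(1-e^{-2\gamma t})+2\iota\sinh(\gamma t)\big).$$
Both sides equal $1$ at $t=0$. Comparing right derivatives there yields $C_i(0)\ge4\gamma(\iota-\bar k)-4\iota=(2+o(1))\gamma\iota$. ∎
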